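\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumitem}
\setenumerate[0]{label=(\alph*)}
\usepackage{times}
\usepackage[colorlinks=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\bvec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\mcc}{MCC}
\DeclareMathOperator{\mpc}{MPC}
\DeclareMathOperator{\tr}{tr}

\title{Robustness of the Weighted MCC:\\ A Corrected Statement and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The Matthews Correlation Coefficient (MCC) and its multiclass extensions can be computed with a separate weight on each observation.
  Cortez and Krishnamoorthy stated that moving each weight by less than $\epsilon$ causes a relative change of order $\epsilon$ in the binary measure, and of order $\epsilon^2$ in three multiclass measures.
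  We show that both theorems are false as printed, and give a short proof of a corrected statement.
  Each of the four measures changes by less than $4N\epsilon/\mu$, where $N$ is the number of observations and $\mu$ is the weight of the lightest nonempty true or predicted class.
  The proof rests on one covariance identity, uses no calculus, and places no restriction on $\epsilon$.
  It also recovers the printed binary inequality whenever the MCC is at least $1/(16s^2)$, where $s$ is the total weight.
  For integer weights, this covers every case in which that inequality is true.
\end{abstract}

\section{Introduction}

The Matthews Correlation Coefficient \cite{Ma1975} scores a binary classifier by the correlation between its predictions and the true labels.
Its extensions to several classes include the coefficient $R_K$ of Gorodkin \cite{Go2004} and the coefficients $\mpc_1$ and $\mpc_2$ of Stoica and Babu \cite{StBa2024}.
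When some observations matter more than others, each can be given its own weight.
Such weights are seldom known exactly, so one wants to know how far an error in them can move the score.

Cortez and Krishnamoorthy \cite{CoKr2025} addressed this question in two main results, their Theorem 3.4 for two classes and their Theorem 4.5 for three or more.
Neither can be proved as printed.
Both bounds are proportional to the size of the original correlation, although a correlation of zero can change with the weights.
In addition, the multiclass bounds are quadratic in the perturbation, although the measures can vary linearly.
The underlying claim that the measures are robust is nevertheless true.

\subsection{Our contributions}

We prove one explicit bound for the binary measure (Theorem \ref{thm:bin}) and all three multiclass measures (Theorem \ref{thm:mult}).
It holds for any two choices of positive weights.
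The argument in \cite{CoKr2025} passes through a five-part lemma on arithmetic operations, a proposition, and three further lemmas.
Ours needs only Lemma \ref{lem:cov}, which has a three-sentence proof.
The saving comes from leaving covariances unnormalized and centering their two factors at different means, so that the change in a covariance is a single sum.

We then deduce the binary inequality of \cite{CoKr2025}, with its printed constant, under one added hypothesis (Corollary \ref{cor:printed}).
Section \ref{sec:comp} gives counterexamples to both printed theorems.
It also shows that the order $\epsilon$ is optimal for all four measures, and that our binary inequality (\ref{eq:bin}) is asymptotically attained.

\subsection{Related work}

The question and the setting are taken from \cite{CoKr2025}, but none of the lemmas there is used.
We know of no earlier correction of that paper.
The idea of pairing an old mean with a new one comes from Welford's formula for updating a variance \cite{We1962} and its weighted versions by West \cite{We1979} and by Schubert and Gertz \cite{ScGe2018}.
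Lemma \ref{lem:cov} is that formula with all weights changed at once, and we do not claim it as new.

The measures are smooth functions of positive weights, which already implies a local bound of order $\epsilon$ with an unspecified constant.
The relevant derivative is the classical influence function of the correlation coefficient \cite{DeGnKe1975}.
Gradients were computed for $\mcc$ by Itaya et al.~\cite{It2024}, and for $R_K$ and $\mpc_2$ by Tamura et al.~\cite{Ta2025}.
To obtain an explicit bound this way, one must estimate the gradient along a path on which the denominators may shrink.
Our proof is a finite-difference counterpart that avoids this step.

Lin and Sinnamon \cite[Theorem 2.8]{LiSi2012} used the generalized Wielandt inequality to bound the change in a cosine when the inner product changes.
Their result yields bounds for correlations in terms of the extreme ratios of new to old weights.
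Our bounds instead use the total change in weight, and remain informative when some individual weights are far smaller than $\epsilon$.
Lipschitz constants that grow as a class becomes rare also appear for recall and $F_\beta$ scores in the work of Singh and Khim \cite{SiKh2021}.

\section{Definitions}

Throughout, $S$ and $W$ are diagonal $N\times N$ weight matrices with positive diagonal entries $S_n$ and $W_n$.
We put
\[
  s=\tr(S) \qquad\text{and}\qquad \delta=\sum_{n=1}^N |W_n-S_n|.
\]
The hypothesis $\max_n|W_n-S_n|<\epsilon$ of \cite{CoKr2025} gives $\delta<N\epsilon$.
For $\bvec{x},\bvec{y}\in\mathbb{R}^N$, the weighted mean is $\bar x_S=\frac1s\sum_n S_nx_n$, and the unnormalized covariance is
\[
  C_S(\bvec{x},\bvec{y})=\sum_n S_n(x_n-\bar x_S)(y_n-\bar y_S)
  =\sum_n S_nx_ny_n-s\,\bar x_S\,\bar y_S .
\]
If $\bvec{x}$ is binary, with total weight $a$ on its ones and $b$ on its zeros, then
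\begin{equation}
  \label{eq:var}
  C_S(\bvec{x},\bvec{x})=\frac{ab}{a+b}\geq \frac12\min\{a,b\}.
\end{equation}

We assume that the true labels take at least two values, and likewise the predicted labels.
We write $\mu$ for the smallest total $S$-weight of a nonempty true or predicted class.

\subsection{Binary case}

Let $\bvec{t},\bvec{c}\in\{0,1\}^N$ be the true and predicted labels, and set
\[
  P^S=C_S(\bvec{t},\bvec{c}),\qquad
  U^S=C_S(\bvec{t},\bvec{t}),\qquad
  V^S=C_S(\bvec{c},\bvec{c}),\qquad
  D^S=\sqrt{U^SV^S}.
\]
Let $TP$, $TN$, $FP$, $FN$ be the total weights in the four cells of the confusion matrix.
Then $sP^S=s\,TP-(TP+FN)(TP+FP)=TP\cdot TN-FP\cdot FN$.
Together with Eqn.~(\ref{eq:var}), this gives
\[
  \mcc_S=\frac{TP\cdot TN-FP\cdot FN}{\sqrt{(TP+FP)(TP+FN)(TN+FP)(TN+FN)}}=\frac{P^S}{D^S}.
\]
The Cauchy-Schwarz inequality gives $|\mcc_S|\leq1$.
We put $v=\min\{U^S,V^S\}$, so $v\geq\mu/2$ by Eqn.~(\ref{eq:var}).

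\subsection{Multiclass case}

For $k=1,\dots,K$, let $\bvec{t}^k,\bvec{c}^k\in\{0,1\}^N$ be the indicators of true and predicted membership in class $k$.
Define $P_k^S,U_k^S,V_k^S,D_k^S$ from this pair as above.
The first three are $s$ times the $k$th diagonal entries of the covariance matrices $R_{tc},R_{tt},R_{cc}$ of \cite{CoKr2025}.
The factor $s$ cancels in each measure, leaving
\[
  R_K^S=\frac{\sum_k P_k^S}{\sqrt{\bigl(\sum_k U_k^S\bigr)\bigl(\sum_k V_k^S\bigr)}},\qquad
  \mpc_1^S=\frac{\sum_k P_k^S}{\sum_k D_k^S},\qquad
  \mpc_2^S=\frac1K\sum_k\frac{P_k^S}{D_k^S}.
\]

Call class $k$ \emph{degenerate} if $\bvec{t}^k$ or $\bvec{c}^k$ is constant.
Such a class has $P_k=D_k=0$ for every choice of weights.
As in \cite{CoKr2025}, its term in $\mpc_2$ is taken to be $0$.
We consider $\mpc_1$ only when it is defined, i.e., when some class is nondegenerate.
All three measures lie in $[-1,1]$ by Cauchy-Schwarz.
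Here $v$ denotes the smallest nonzero number among the $U_k^S$ and $V_k^S$, and again $v\geq\mu/2$ by Eqn.~(\ref{eq:var}).

\section{Robustness for Binary Classes}

We begin with an exact formula for the change in a covariance.

\begin{lemma}
  \label{lem:cov}
  For all $\bvec{x},\bvec{y}\in\mathbb{R}^N$,
  \begin{equation}
    \label{eq:cov}
    C_W(\bvec{x},\bvec{y})-C_S(\bvec{x},\bvec{y})=\sum_n (W_n-S_n)(x_n-\bar x_S)(y_n-\bar y_W).
  \end{equation}
  If $\bvec{x}$ and $\bvec{y}$ are binary, this is at most $\delta$ in absolute value.
\end{lemma}

\begin{proof}
  Since $\sum_n S_n(x_n-\bar x_S)=0$, we may replace $\bar y_S$ by $\bar y_W$ in the sum defining $C_S$.
  Since $\sum_n W_n(y_n-\bar y_W)=0$, we may replace $\bar x_W$ by $\bar x_S$ in the sum defining $C_W$.
  Subtracting gives Eqn.~(\ref{eq:cov}), and for binary vectors both centered factors lie in $[-1,1]$.
\end{proof}

\begin{theorem}
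  \label{thm:bin}
  For any two weight matrices $S$ and $W$,
  \begin{equation}
    \label{eq:bin}
    |\mcc_W-\mcc_S|\leq\bigl(1+|\mcc_W|\bigr)\frac{\delta}{v}.
  \end{equation}
  In particular, if $\max_n|W_n-S_n|<\epsilon$, then $|\mcc_W-\mcc_S|<4N\epsilon/\mu$.
\end{theorem}

Thus the score is stable whenever the total change in weight is small compared with the weight of the lightest class.

\begin{proof}
  Put $\eta=\delta/v$.
  By Lemma \ref{lem:cov}, each of $P,U,V$ changes by at most $\delta$.
  Hence the positive numbers $U^W/U^S$ and $V^W/V^S$ lie in $[1-\eta,1+\eta]$, and so does their geometric mean $D^W/D^S$.
  Since also $D^S\geq v$, we have
  \begin{equation}
    \label{eq:pair}
    |P^W-P^S|\leq\eta D^S \qquad\text{and}\qquad |D^W-D^S|\leq\eta D^S.
  \end{equation}
  Inequality (\ref{eq:bin}) follows on inserting these into the identity
  \begin{equation}
    \label{eq:quot}
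    \frac{P^W}{D^W}-\frac{P^S}{D^S}=\frac{P^W-P^S}{D^S}-\frac{P^W}{D^W}\cdot\frac{D^W-D^S}{D^S}.
  \end{equation}
  For the last claim, use $|\mcc_W|\leq1$, $\delta<N\epsilon$, and $v\geq\mu/2$.
\end{proof}

We now compare this with the printed statement.
Let $m$ and $M$ be the least and greatest of $TP$, $TP+FN$, $TP+FP$, $TN+FP$, and $TN+FN$, all computed with $S$.
Theorem 3.4 of \cite{CoKr2025} asserts that if $m>0$ and $\max_n|W_n-S_n|<\epsilon<\min\{m/2,1/N\}$, then
\begin{equation}
  \label{eq:printed}
  |\mcc_W-\mcc_S|<\mcc_S\cdot B,\qquad
  B=\frac{2^5s^2N}{m^2}\left[1+M^2\left(1+\frac{2^5s^2N}{m^2}\,\epsilon\right)\right]\epsilon .
\end{equation}
(We read the factor $\mcc_S(\bvec{t},\bvec{s})$ there as $\mcc_S(\bvec{t},\bvec{c})$.)

\begin{cor}
  \label{cor:printed}
  Suppose $m>0$ and $\max_n|W_n-S_n|<\epsilon$.
  \begin{enumerate}
    \item We have $|\mcc_W-\mcc_S|<B/(16s^2)$. Hence (\ref{eq:printed}) holds whenever $\mcc_S\geq1/(16s^2)$.
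    \item If $S$ has integer entries, then (\ref{eq:printed}) holds if and only if $\mcc_S>0$.
  \end{enumerate}
\end{cor}

\begin{proof}
  (a) The bracket in $B$ is at least $1+M^2\geq2m$, and $m\leq\mu$.
  So $B/(16s^2)\geq4N\epsilon/\mu$, and Theorem \ref{thm:bin} applies.

  (b) If $\mcc_S\leq0$, the right side of (\ref{eq:printed}) is not positive, so the inequality fails.
  Otherwise $sP^S=TP\cdot TN-FP\cdot FN$ is a positive integer, while $D^S\leq s/4$ by Eqn.~(\ref{eq:var}).
  Thus $\mcc_S\geq4/s^2$, and Part (a) applies.
\end{proof}

Part (b) allows $W$ to have arbitrary positive entries.
It covers $S=I$ as well as the weights used in the experiments of \cite{CoKr2025}.

\begin{rmk}
  The definition of $\mcc$ in \cite{CoKr2025} also allows non-diagonal matrices, although the hypotheses of the theorems there constrain only diagonal entries.
  If all $S_{ij}$ are positive, then $TP=\sum_{i,j}S_{ij}t_ic_j$ and the other three cells are those of $N^2$ observations $(t_i,c_j)$ with weights $S_{ij}$.
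  So (\ref{eq:bin}) applies to two such matrices, with $\delta=\sum_{i,j}|W_{ij}-S_{ij}|$.
\end{rmk}

\section{Robustness in the Multiclass Case}

The same bound holds for any number of classes.

\begin{theorem}
  \label{thm:mult}
  Let $F$ be any of $R_K$, $\mpc_1$, and $\mpc_2$.
  For any two weight matrices $S$ and $W$,
  \[
    |F^W-F^S|\leq\frac{2\delta}{v}.
  \]
  In particular, if $\max_n|W_n-S_n|<\epsilon$, then $|F^W-F^S|<4N\epsilon/\mu$.
\end{theorem}

\begin{proof}
  For $\mpc_2$, apply Theorem \ref{thm:bin} to each nondegenerate class and average.
  The degenerate terms do not change.

  For $\mpc_1$, the inequalities (\ref{eq:pair}) hold for each pair $P_k,D_k$ with $\eta=\delta/v$, trivially so for a degenerate class.
  Sum them over $k$ and apply Eqn.~(\ref{eq:quot}) to $\sum_kP_k$ and $\sum_kD_k$.

  For $R_K$, take $(\bvec{x},\bvec{y})=(\bvec{t}^k,\bvec{c}^k)$ in Eqn.~(\ref{eq:cov}) and sum over $k$.
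  The coefficient of $W_n-S_n$ is then a dot product of two vectors in $\mathbb{R}^K$.
  Each is a difference of probability vectors, and so has length at most $\sqrt2$.
  Hence $\sum_kP_k$ changes by at most $2\delta$, and likewise so do $\sum_kU_k$ and $\sum_kV_k$.
  The proof of Theorem \ref{thm:bin}, with these three sums in place of $P,U,V$, gives
  \begin{equation}
    \label{eq:RK}
    |R_K^W-R_K^S|\leq\frac{4\delta}{\min\bigl\{\sum_kU_k^S,\ \sum_kV_k^S\bigr\}}.
  \end{equation}
  Each sum in the denominator has at least two nonzero terms, so it is at least $2v$.
\end{proof}

\begin{rmk}
  The bound for $R_K$ in \cite{CoKr2025} is expressed through $y=\tr(R^S_{tt})\tr(R^S_{cc})$.
  Both traces are at most $1$, so (\ref{eq:RK}) gives $|R_K^W-R_K^S|<4N\epsilon/(sy)$.
  This form does not involve the weight of the lightest class.
\end{rmk}

\section{Exact Computations}
\label{sec:comp}

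We now show that the changes made to the statements of \cite{CoKr2025} are needed.
Each of the three bounds in Theorem 4.5 of that paper asserts, for $\max_n|W_n-S_n|<\epsilon<s/2$, an inequality of the form
\begin{equation}
  \label{eq:printedmult}
  |F^W-F^S|\leq\phi\cdot(\alpha+\beta\epsilon^2)\,\epsilon^2 .
\end{equation}
Here $\alpha$ and $\beta$ do not depend on $W$ or $\epsilon$.
The factor $\phi$ is $|F^S|$ for $R_K$ and $\mpc_1$, and is $\frac1K\sum_k|P_k^S/D_k^S|$ for $\mpc_2$.

\begin{prop}
  \label{prp:false}
  \begin{enumerate}
    \item For every $K\geq3$ and each of the three measures, (\ref{eq:printedmult}) fails for some data with $\phi=0$ and for some data with $\phi>0$.
    No bound of order $o(\epsilon)$ holds for these measures or for $\mcc$.
    \item Inequality (\ref{eq:printed}) fails for some data with $\mcc_S>0$.
    It remains false if the factor $\mcc_S$ is deleted.
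    \item The right side of (\ref{eq:bin}) cannot be multiplied by any constant less than $1$.
  \end{enumerate}
\end{prop}

\begin{proof}
  For $K\geq2$, take $N=K^2$ observations, one for each pair of a true and a predicted class.
  For $0\leq r<1$, let $S(r)$ give weight $1+(K-1)r$ to each correctly classified observation and weight $1-r$ to the others.
  Every true and every predicted class has weight $K$, and $s=K^2$.
  Hence $U_k=V_k=K-1$ and $P_k=(K-1)r$, so every measure equals $r$, as does $\phi$.
  For small $\epsilon>0$, the matrices $S=S(r)$ and $W=S(r+\epsilon/K)$ satisfy the hypotheses of \cite{CoKr2025}, and every measure changes by exactly $\epsilon/K$.

  (a) For $r=1/2$, the right side of (\ref{eq:printedmult}) is less than $\epsilon/K$ once $\epsilon$ is small, as is any bound of order $o(\epsilon)$.
  For $r=0$ the right side is zero, even if $\alpha$ and $\beta$ are allowed to depend on $W$ and $\epsilon$.

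  (b) For $K=2$ we have $N=s=4$, $m=1+r$, and $M=2$.
  If $\epsilon\leq2^{-11}$, then $B\leq9\cdot2^{11}\epsilon$.
  With $r=10^{-5}$, the right side of (\ref{eq:printed}) is below $\epsilon/5$, while the left side is $\epsilon/2$.
  Now multiply $S$, $W$, and $\epsilon$ by $\lambda\in(0,1)$.
  This preserves the hypotheses and the left side, while $B\to0$ as $\lambda\to0$.

  (c) Take four observations with $(TP,FP,FN,TN)=(a,1,1,1/h)$, where $a,h>0$.
  Then
  \[
    \mcc=\frac{a-h}{(1+a)(1+h)}.
  \]
  Let $S$ have $a=h$ and $W$ have $a=2h$, so that $v=1$ and $\delta=h$.
  Both sides of (\ref{eq:bin}) equal $h+O(h^2)$ as $h\to0$.
\end{proof}

\begin{rmk}
  The two faulty features of the printed bounds arise at specific steps of \cite{CoKr2025}.
  In the last line of the proof of Lemma 3.3(e), factoring out $x_1/y_1$ should turn $\epsilon$ into $\epsilon/x_1$.
  Omitting this division makes the bounds proportional to the score.
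  In Proposition 4.1, the change in the product of $1/s$ and a weighted sum is bounded by the product of their changes.
  This drops the first-order terms and produces the $\epsilon^2$.
\end{rmk}

\section{Discussion}

The binary and multiclass measures are robust to the same order and for the same reason.
An unnormalized covariance of two indicators moves by no more than the total change in weight, and each measure is built from quotients of such covariances.
The resulting bound $4\delta/\mu$ is unchanged when all weights are rescaled, as are the measures themselves.
It also quantifies the role of class imbalance, a matter raised in \cite{CoKr2025}.
In the example of Proposition \ref{prp:false}(c), $\mu$ tends to $1$ while $s$ tends to infinity, and the change in $\mcc$ is asymptotic to $\delta/\mu$.
So the weight of the lightest class cannot be replaced by the total weight in the binary bound.

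\begin{thebibliography}{99}

\bibitem{CoKr2025}
R.~Cortez and B.~Krishnamoorthy.
Weighted MCC: A robust measure of multiclass classifier performance for observations with individual weights.
arXiv:2512.20811, 2025.

\bibitem{DeGnKe1975}
S.~J. Devlin, R.~Gnanadesikan, and J.~R. Kettenring.
Robust estimation and outlier detection with correlation coefficients.
\emph{Biometrika}, 62:531--545, 1975.

\bibitem{Go2004}
J.~Gorodkin.
Comparing two $K$-category assignments by a $K$-category correlation coefficient.
\emph{Computational Biology and Chemistry}, 28:367--374, 2004.

\bibitem{It2024}
Y.~Itaya, J.~Tamura, K.~Hayashi, and K.~Yamamoto.
Asymptotic properties of Matthews correlation coefficient.
arXiv:2405.12622, 2024.

\bibitem{LiSi2012}
M.~Lin and G.~Sinnamon.
The generalized Wielandt inequality in inner product spaces.
arXiv:1201.6294, 2012.

\bibitem{Ma1975}
B.~W. Matthews.
Comparison of the predicted and observed secondary structure of T4 phage lysozyme.
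\emph{Biochimica et Biophysica Acta}, 405:442--451, 1975.

\bibitem{ScGe2018}
E.~Schubert and M.~Gertz.
Numerically stable parallel computation of (co-)variance.
In \emph{Proc.\ 30th International Conference on Scientific and Statistical Database Management}, 2018.

\bibitem{SiKh2021}
S.~Singh and J.~Khim.
Optimal binary classification beyond accuracy.
arXiv:2107.01777, 2021.

\bibitem{StBa2024}
P.~Stoica and P.~Babu.
Pearson--Matthews correlation coefficients for binary and multinary classification.
\emph{Signal Processing}, 222:109511, 2024.

\bibitem{Ta2025}
J.~Tamura, Y.~Itaya, K.~Hayashi, and K.~Yamamoto.
Statistical inference of the Matthews correlation coefficient for multiclass classification.
arXiv:2503.06450, 2025.

\bibitem{We1962}
B.~P. Welford.
Note on a method for calculating corrected sums of squares and products.
\emph{Technometrics}, 4:419--420, 1962.

\bibitem{We1979}
D.~H.~D. West.
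Updating mean and variance estimates: an improved method.
\emph{Communications of the ACM}, 22:532--535, 1979.

\end{thebibliography}

\end{document}
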